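# Generalization Bounds for Optimal Transport with Uniformly Stable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability guarantees that the average loss of a model on its training set is close to its average loss on new data. We ask what it guarantees when examples compete for resources. In our setting the learned model supplies costs, and a batch of $n$ examples is assigned to options of limited capacity at minimum total cost. The Wasserstein distance between a sample and its population, measured in a learned representation, is a special case.

For costs in $[0,1]$ with uniform stability $\gamma$, we show that with probability $1-\delta$ the optimal cost on the training set is within $O(\sqrt{(\gamma+1/n)\log(n/\delta)})$ of the expected optimal cost on a fresh batch. Nothing is assumed about the number of options or the geometry of the costs. We also prove a lower bound of order $\sqrt{(\gamma+1/n)\log(1/\delta)}$, which matches whenever $\delta\le n^{-\Omega(1)}$. Thus the rate of Feldman and Vondrák (2018), which has been superseded for averages, is the optimal rate for transport. For metric costs we give a complementary bound that is linear in $\gamma$ and holds in every metric space.

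## 1 Introduction

A learned model is often used to make one joint decision about a batch of examples. Predicted scores assign patients to hospitals or papers to reviewers, subject to the capacity of each. The performance of the model is then the value of an optimization problem. A quantity of the same kind appears when a learned representation is evaluated by a Wasserstein distance. We study whether such a value can be estimated on the data that trained the model.

For an average of losses, the corresponding question is answered by the uniform stability of Bousquet and Elisseeff [BE02]. Feldman and Vondrák [FV18] state it for arbitrary data-dependent functions, so as to cover statistics other than the loss.

**Definition 1.1.** A data-dependent function $M\colon Z^n\times Z\to[0,1]$ has uniform stability $\gamma$ if $|M(S,z)-M(S',z)|\le\gamma$ for all $z$ whenever the datasets $S,S'$ differ in one element.

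Let $S=(s_1,\dots,s_n)\sim P^n$. The estimation error of $M$ is $\mathbb E_{z\sim P}M(S,z)-\frac1n\sum_iM(S,s_i)$. Up to a constant factor, with probability $1-\delta$ it is bounded by each of

$$(\gamma+1/n)\sqrt{n\ln(2/\delta)},\tag{1}$$
$$\sqrt{(\gamma+1/n)\ln(2/\delta)},\tag{2}$$
$$\gamma\ln(2/\delta)+\sqrt{\ln(2/\delta)/n}.\tag{3}$$

Bound (1) is from [BE02] and bound (2) is from [FV18]. Bound (3) was proved with extra logarithms in [FV19, BKZ20] and without them in [NN26a]. It is optimal [Dew26, NN26b].

Now let $A$ be a set of *options*, and let a probability distribution $Q$ on $A$ describe their capacities. A *data-dependent cost* is a function $M\colon Z^n\times Z\times A\to[0,1]$. It has uniform stability $\gamma$ if $M(\cdot,\cdot,a)$ does for every $a$. For a batch $T=(t_1,\dots,t_n)$ define

$$\mathrm{OT}(S,T)=\inf_\pi\ \mathbb E_{(i,a)\sim\pi}\,M(S,t_i,a),$$

where $\pi$ ranges over couplings of the uniform distribution on $[n]$ with $Q$. If the capacities are multiples of $1/n$, this is the average cost of the best assignment of one option to each example. The estimation error is

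$$\Delta_S(M)=\mathbb E_{T\sim P^n}[\mathrm{OT}(S,T)]-\mathrm{OT}(S,S).$$

With a single option this is the usual estimation error.

Bounds (1)–(3) do not apply to $\Delta_S(M)$, because a small change in the costs can rearrange the whole assignment. Two routine arguments are available. One replaces each cost by its mean using McDiarmid's inequality and loses about $\gamma\sqrt n$. The other takes a union bound over the dual prices of the options and loses about $\gamma|A|+\sqrt{|A|/n}$. Convex learning algorithms are typically run with $\gamma\approx1/\sqrt n$, and then both bounds are vacuous once $|A|\ge\sqrt n$. This leaves open whether stability gives any guarantee that is independent of the number of options.

### 1.1 Our Results

We show that it does, and that the rate is essentially (2).

**Theorem 1.2.** Let $M$ be a data-dependent cost with uniform stability $\gamma>0$. For all $P$ and $Q$ we have $|\mathbb E\,\Delta_S(M)|\le6\sqrt{\gamma\ln(en)}$, and for all $\delta\in(0,1)$,

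$$\Pr_{S\sim P^n}\Big[|\Delta_S(M)|\ge6\sqrt{\gamma\ln(en)}+3\sqrt{(\gamma+1/n)\ln(2/\delta)}\Big]\le\delta.\tag{4}$$

The theorem compares the training set with a fresh batch of the same size. It therefore remains informative in high dimension, where both can be far from the population value.

For averages, the square root in (2) turned out to be an artifact of the proof. For transport it is necessary, and so is some dependence on $n$.

**Theorem 1.3.** There are constants $c,C>0$ such that the following hold for every $\gamma\in(0,1]$.

**(a)** For all $n\ge1$ and $\delta\in(0,c]$ there are $P,Q$ and a cost $M$ with uniform stability $\gamma$ such that
$$\Pr\Big[|\Delta_S(M)|\ge c\min\big\{1,\sqrt{(\gamma+1/n)\ln(1/\delta)}\big\}\Big]\ge\delta.$$

**(b)** For all $n\ge e^{C/\gamma^2}$ there are $P,Q$ and a cost $M$ with uniform stability $\gamma$ such that $|\mathbb E\,\Delta_S(M)|\ge1/2$.

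By (a), eq. (4) is tight up to a constant factor whenever it is non-vacuous and $\delta$ is polynomially small in $n$. For constant $\delta$ it is tight up to $\sqrt{\log n}$. We do not determine the exact dependence on $n$ in that case: the error is small for $1\ll\ln n\ll1/\gamma$, and it can be constant for $\ln n\ge C/\gamma^2$.

Call $M$ a *metric cost* if $A=Z$, $Q=P$, and $M(S,\cdot,\cdot)$ is a pseudometric for every $S$. Then $\mathrm{OT}(S,T)$ is the Wasserstein distance between $T$ and the population in the learned metric. This distance can be much smaller than $\sqrt\gamma$, and in that regime the following bound is stronger.

**Theorem 1.4.** There is a constant $C$ such that every metric cost with uniform stability $\gamma$ satisfies, for independent $S,T\sim P^n$,

$$\mathbb E\,\mathrm{OT}(S,S)\le C\ln(en)\Big(\gamma+\frac1{\sqrt n}+\mathbb E\,\mathrm{OT}(S,T)\Big).\tag{5}$$

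**Our techniques.** The marginal effect of an example on the optimal cost is its dual price. Exact prices are unstable, since perturbations of the costs accumulate along alternating paths. Our main lemma shows that a regularized dual problem has prices that are stable *in every coordinate*. A regularization that changes the value by $\lambda$ gives prices that move by $O(\gamma\log n/\lambda)$. To prove this we differentiate the optimality conditions and show that the derivative of the price of a random example is subgaussian.

With stable prices in hand, we exchange training and fresh examples one at a time under an exponentially tilted distribution. This step is a moment generating function version of the exponential mechanism argument of [BNSSSU16, FV18].

The lower bound exploits alternating paths. A path of $\ell$ costs, each with stability $\gamma$, acts as one loss with stability $\ell\gamma$, as long as it can carry the flow sent along it. Sampling noise creates flows small enough to allow $\ell\approx1/\sqrt{\gamma\ln(1/\delta)}$.

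For Theorem 1.4 we decompose all Lipschitz functions into a common family of multiplicatively stable functions. We then apply a normalized version of the second moment bound of [FV18] to each of them.

**Applications.** For scores learned by regularized empirical risk minimization (ERM) or gradient descent with their usual parameters, the training set estimates the optimal allocation cost within $\tilde O(n^{-1/4})$, for any number of options. For stable representations, we bound the estimation error of all Lipschitz functions of the representation at once. Details are in Section 6.

### 1.2 Additional related work

We are not aware of earlier work on $\Delta_S(M)$. The closest setting is that of Foster et al. [FGKLMS19], who study stable data-dependent hypothesis sets, including those built on a stable representation. Their bounds involve either a term of order $\gamma\sqrt n$ or a diameter-type parameter of the hypothesis set. For the set of dual solutions this parameter is in general constant. The bounds of [NN26b] for averages in Hilbert space do not cover transport costs.

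Learning prices from a sample is studied in [DH09, HMRRV16], with fixed costs and guarantees that depend on the number of goods. Convergence in Wasserstein distance for a fixed metric is classical [Dud69, WB19]. Wasserstein distances in learned representations have been used to explain generalization [CMGTJ21, YOD+26]. Our results account for the dependence of the representation on the sample.

The regularized dual that we use combines standard entropic smoothing [Cut13, GCPB16] with a relaxed marginal constraint [CPSV18]. Testing an equation against a nonlinear function of its solution is a classical way to prove sup-norm estimates for elliptic equations [Sta65]. Our exchange argument is an instance of the method of exchangeable pairs [Cha07]. Stable selection of an extreme random feature is the idea behind the lower bound in [Dew26], and we implement it with a Poisson race as in [LE18]. The telescoping over scales in Section 5 is modeled on tree embeddings [FRT04].

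## 2 Preliminaries

All functions are assumed measurable. We write $L=\ln(en)$, and $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. The empirical distribution of $T$ is $P_T$, and $Pf$ is the mean of $f$ under $P$.

A *cost array* $c$ is a finite list of *rows* $c_i\colon A\to[0,1]$. For an array with $n$ rows, let $\mathrm{OT}(c)$ be its optimal transport cost. Kantorovich duality [Vil09] states that

$$\mathrm{OT}(c)=\max_{\phi\in\mathbb R^n}\Big\{\frac1n\sum_i\phi_i-\int\max_i\big(\phi_i-c_i(a)\big)\,dQ(a)\Big\}.\tag{6}$$

The objective is unchanged by adding a constant to $\phi$. Raising a smaller coordinate to $\max_j\phi_j-1$ does not change the integral. Hence the maximum is attained in $[-1/2,1/2]^n$.

We use the elementary inequality

$$|e^x-e^y|\le|x-y|\,(e^x+e^y)/2\tag{7}$$

and the following standard route to a tail bound.

**Lemma 2.1.** Let $Y$ be a bounded random variable and let $v>0$. Suppose that $\mathbb E[Ye^{\theta Y}]\le(b+v\theta)\,\mathbb E[e^{\theta Y}]$ for all $\theta\ge0$. Then $\Pr[Y\ge b+y]\le e^{-y^2/(2v)}$ for all $y\ge0$.

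*Proof.* The assumption bounds the derivative of $\ln\mathbb E e^{\theta Y}$, so $\ln\mathbb E e^{\theta Y}\le b\theta+v\theta^2/2$. Apply Markov's inequality with $\theta=y/v$. ∎

## 3 Generalization for Arbitrary Costs

Fix $\lambda,\tau\in(0,1]$. Let $c$ be a cost array and let $m$ be a probability vector on its rows with positive entries. Define

$$\Gamma(\phi;c,m)=\sum_im_i\Big(\phi_i-\frac\lambda2\phi_i^2\Big)-\tau\int\ln\Big(\sum_im_ie^{(\phi_i-c_i(a))/\tau}\Big)dQ(a).$$

This function is smooth and strongly concave in $\phi$. We call its unique maximizer $\phi(c,m)$ the vector of *prices*. Let $\pi(\cdot\mid a)$ be the distribution on rows with $\pi(i\mid a)\propto m_ie^{(\phi_i-c_i(a))/\tau}$. The optimality conditions are

$$m_i(1-\lambda\phi_i)=\int\pi(i\mid a)\,dQ(a)\qquad\text{for every }i.\tag{8}$$

The main step is the following lemma.

**Lemma 3.1 (Stable prices).** The prices satisfy $|\phi_i|\le1$ and $|\phi_i-\phi_j|\le1$ for all $i,j$. Moreover, if $|c_j(a)-c'_j(a)|\le\gamma$ for all $j,a$, then for every $i$,

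$$|\phi_i(c,m)-\phi_i(c',m)|\le\gamma\sqrt{\frac{2\ln(1/m_i)}{\lambda\tau}}.$$

*Proof.* Suppose that $\phi_i>\phi_j+1$. Then $\pi(i\mid a)/m_i>\pi(j\mid a)/m_j$ for every $a$. By (8) this gives $\phi_i<\phi_j$, a contradiction. Summing (8) over $i$ gives $\sum_im_i\phi_i=0$, so also $|\phi_i|\le1$.

For the second claim, put $b=c'-c$ and consider the arrays $c+tb$ for $t\in[0,1]$. By the implicit function theorem the prices are differentiable in $t$. Fix $t$ and let $y_i=d\phi_i/dt$. Differentiating (8) gives

$$\lambda\tau\,m_iy_i=\int\pi(i\mid a)\Big(b_i(a)-y_i-\sum_j\pi(j\mid a)\big(b_j(a)-y_j\big)\Big)dQ(a).$$

Let $\theta\ge0$. Multiply by $g_i=e^{\theta y_i}$ and sum over $i$. The integrand becomes a covariance, so

$$\lambda\tau\sum_im_iy_ig_i=\frac12\int\sum_{i,j}\pi(i\mid a)\pi(j\mid a)\,(g_i-g_j)\big(b_i(a)-b_j(a)-y_i+y_j\big)\,dQ(a).\tag{9}$$

Write $x=|y_i-y_j|$. The differences $g_i-g_j$ and $y_i-y_j$ cannot have opposite signs, and $|b_i(a)-b_j(a)|\le2\gamma$. By (7),

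$$(g_i-g_j)\big(b_i(a)-b_j(a)-y_i+y_j\big)\le\theta\,\frac{g_i+g_j}2\,x\,(2\gamma-x)_+\le\theta\gamma^2\,\frac{g_i+g_j}2.$$

Substituting into (9), and using (8) and $1-\lambda\phi_i\le2$, we get

$$\lambda\tau\sum_im_iy_ig_i\le\frac{\theta\gamma^2}2\sum_im_i(1-\lambda\phi_i)g_i\le\theta\gamma^2\sum_im_ig_i.$$

This is the assumption of Lemma 2.1 for $Y=y_I$ with $I\sim m$, with zero constant term and $v=\gamma^2/(\lambda\tau)$. Hence, whenever $y_i\ge0$,

$$m_i\le\Pr[Y\ge y_i]\le e^{-y_i^2/(2v)}.$$

The same argument applies to $(-y,-b)$. Therefore $|y_i|\le\sqrt{2v\ln(1/m_i)}$, and integrating over $t$ proves the claim. ∎

Stable prices give an approximation to $\mathrm{OT}$ in which the effect of replacing one row is insensitive to a perturbation of all the rows.

**Lemma 3.2.** For every $\lambda\in(0,1]$ there is a function $G$ on arrays with $n$ rows that has the following properties.

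1. $-\lambda/8\le G(c)-\mathrm{OT}(c)\le\lambda$.
2. $|G(c)-G(c')|\le\|c-c'\|_\infty$.
3. If $c$ and $\tilde c$ differ in one row, then $|G(\tilde c)-G(c)|\le3/n$.
4. Suppose that $c,\tilde c$ differ only in row $i$, and so do $c',\tilde c'$. If $\|c-c'\|_\infty\le\gamma$ and $\|\tilde c-\tilde c'\|_\infty\le\gamma$, then
$$\big|G(\tilde c)-G(c)-G(\tilde c')+G(c')\big|\le\frac{9\gamma L}{\lambda n}.$$

*Proof.* Take $\tau=\lambda/L$ and let $G(c)=\max_\phi\Gamma(\phi;c,m)$ with $m$ uniform. The quantity $\tau\ln(\frac1n\sum_ie^{x_i/\tau})$ lies between $\max_ix_i-\tau\ln n$ and $\max_ix_i$. Property 1 follows by comparison with (6), whose maximum is attained in $[-1/2,1/2]^n$. Property 2 holds for $\Gamma$ at each fixed $\phi$, and hence for $G$.

For the other two properties, append $\tilde c_i$ to $c$ as row $0$. For $s\in[0,1]$, give row $0$ mass $s/n$, row $i$ mass $(1-s)/n$, and every other row mass $1/n$. Let $V(s)$ be the maximum of $\Gamma$. By Lemma 3.1 the maximum can be restricted to $[-1,1]^{n+1}$. Thus $V$ is continuous, with $V(0)=G(c)$ and $V(1)=G(\tilde c)$.

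By (8), at the maximizer $\partial\Gamma/\partial m_j=H(\phi_j)$, where

$$H(u)=u-\lambda u^2/2-\tau(1-\lambda u).$$

The envelope theorem now gives

$$G(\tilde c)-G(c)=\frac1n\int_0^1\big(H(\phi_0(s))-H(\phi_i(s))\big)\,ds.\tag{10}$$

The function $H$ is $3$-Lipschitz on $[-1,1]$ and $|\phi_0-\phi_i|\le1$. This proves property 3.

Finally, subtract from (10) the same identity for $c',\tilde c'$. By Lemma 3.1 and Jensen's inequality, the difference is at most

$$\frac{6\gamma}{n}\int_0^1\sqrt{\frac{2\ln(n/s)}{\lambda\tau}}\,ds\le\frac{6\gamma}n\sqrt{\frac{2L}{\lambda\tau}}\le\frac{9\gamma L}{\lambda n}$$

in absolute value. ∎

**Proof of Theorem 1.2.** Let $\lambda=\sqrt{\gamma L}$. The theorem is trivial if $\lambda>1$. Otherwise take $G$ from Lemma 3.2, and let $F(S,T)$ be its value on the array with rows $M(S,t_j,\cdot)$. Put

$$D(S)=\mathbb E_TF(S,T)-F(S,S).$$

By property 1, $|D(S)-\Delta_S(M)|\le9\lambda/8$. By properties 2 and 3, replacing one element of $S$ changes $D(S)$ by at most $\beta=2\gamma+3/n$.

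Let $S,T\sim P^n$ be independent. Define

$$U^i=(t_1,\dots,t_i,s_{i+1},\dots,s_n),\qquad Y_i=n\big(F(S,U^i)-F(S,U^{i-1})\big).$$

Then $D(S)=\mathbb E_T[\frac1n\sum_iY_i]$.

Fix $\theta\ge0$ and $i$, and let $w=e^{\theta D(S)}$. Let $S',w',Y_i'$ be the values of $S,w,Y_i$ after swapping $s_i$ with $t_i$. The swap exchanges $U^i$ and $U^{i-1}$, so

$$Y_i'=n\big(F(S',U^{i-1})-F(S',U^i)\big).$$

Property 4 gives $|Y_i+Y_i'|\le9\lambda$, and property 3 gives $|Y_i-Y_i'|\le6$. By (7), $|w-w'|\le\theta\beta(w+w')/2$. The swap preserves the distribution of $(S,T)$, and so

$$\mathbb E[wY_i]=\frac14\mathbb E\big[(w+w')(Y_i+Y_i')+(w-w')(Y_i-Y_i')\big]\le\Big(\frac{9\lambda}2+\frac{3\beta}2\theta\Big)\mathbb E[w].$$

Averaging over $i$ verifies the assumption of Lemma 2.1 for $D$. The same argument applies to $-D$. Taking $\theta=0$ gives $|\mathbb ED|\le9\lambda/2$, and Lemma 2.1 gives

$$\Pr\Big[|D|\ge9\lambda/2+\sqrt{3\beta\ln(2/\delta)}\Big]\le\delta.$$

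Both claims follow, since $9/2+9/8<6$ and $3\beta\le9(\gamma+1/n)$. ∎

## 4 Lower Bounds on the Estimation Error

Both constructions select a sign pattern that is correlated with the data, and scale it down when the selection is close to changing. Their randomness is independent of the dataset and is fixed at the end.

**Lemma 4.1.** Let $J$ be a positive integer and let $k,y>0$. There are random maps $w\colon\mathbb R^J\to[0,1]$ and $\sigma\colon\mathbb R^J\to\{\pm1\}^J$ with the following properties.

1. For all $X,X'$, $\ \|w(X)\sigma(X)-w(X')\sigma(X')\|_\infty\le2\|X-X'\|_1/y$.
2. For each fixed $X$, the variables $w(X)$ and $\sigma(X)$ are independent, $\Pr[w(X)=1]=e^{-y/k}$, and $\mathbb E\,\sigma_j(X)=\tanh(X_j/k)$.

*Proof.* Attach an independent unit-rate Poisson process on $(0,\infty)$ to each $\sigma\in\{\pm1\}^J$. Give an arrival at time $t$ in the process of $\sigma$ the score $\langle\sigma,X\rangle-k\ln t$. Let $\sigma(X)$ be the pattern of an arrival with the highest score. Let $g(X)$ be the gap between the two highest scores, and put $w(X)=\min\{1,g(X)/y\}$.

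Passing from $X$ to $X'$ changes the difference of any two scores by at most $2\|X-X'\|_1$. If the same arrival wins at both points, this bounds $|g(X)-g(X')|$. Otherwise it bounds $g(X)+g(X')$. Property 1 follows in both cases.

For fixed $X$, multiply the times in the process of $\sigma$ by $e^{-\langle\sigma,X\rangle/k}$ and superpose all the processes. The result is a Poisson process. Its marks are independent of its times and have probabilities proportional to $e^{\langle\sigma,X\rangle/k}$. The winner is its first arrival, and $g(X)=k\ln(t_2/t_1)$, where $t_1<t_2$ are its first two times. The ratio $t_1/t_2$ is uniform on $[0,1]$, which gives property 2. ∎

Next we show that almost all of a fresh sample on a path can be transported by moves of length at most one.

**Lemma 4.2.** Let $P=Q$ be uniform on $[N]$. Let $U(T)$ be the minimum of $\Pr[|z-a|>1]$ over couplings of $z\sim P_T$ and $a\sim Q$. Then

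$$\mathbb E_{T\sim P^n}U(T)\le\frac N{2n}+\frac2N.$$

*Proof.* Let $r=1/N$ and $\xi_z=P_T(z)-r$. Put $B_0=0$, and let $B_z$ be the projection of $B_{z-1}+\xi_z$ onto $[-r,r]$. The overflow at $z$ is $o_z=B_{z-1}+\xi_z-B_z$. Then

$$(B_{z-1}+\xi_z)^2\ge B_z^2+2r|o_z|.$$

Multinomial counts are negatively associated: nondecreasing functions of disjoint sets of counts have nonpositive covariance [JP83]. Since $B_{z-1}$ is nondecreasing in $\xi_1,\dots,\xi_{z-1}$, we have $\mathbb E[B_{z-1}\xi_z]\le0$. Taking expectations and summing over $z$ gives

$$2r\,\mathbb E\sum_z|o_z|\le\sum_z\mathbb E\,\xi_z^2\le1/n.$$

By the max-flow min-cut theorem, $U(T)=\max_I\{P_T(I)-Q(I^+)\}$, where $I^+$ is the set of points of $[N]$ within distance one of $I$. Filling gaps of length at most two between elements of $I$ does not enlarge $I^+$. We may therefore assume that $I$ is a union of intervals with disjoint neighborhoods.

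On each interval, $\sum\xi_z\le2r+\sum|o_z|$ by telescoping. The neighborhood of the interval contains two further points, of total mass $2r$, except that one point may be missing at each end of $[N]$. Thus $U(T)\le\sum_z|o_z|+2r$. ∎

**Proof of Theorem 1.3(a).** Let $p=\ln(1/\delta)$. Taking $c$ small ensures $p\ge23$.

Two cases need only one option. If $\gamma n<2^{37}$, let $M(S,z)=z$ for a fair bit $z$ and use the standard lower bound on binomial tails. If $\gamma>2^{-19}$, let $M(S,z)=\gamma\mathbf 1[z\in S]$ with $P$ uniform on $2n$ points, so that $|\Delta_S(M)|\ge\gamma/2$ always. In the remaining case it suffices to treat $23\le p\le2^{-14}/\gamma$, since the largest such $p$ already gives a constant error.

*Construction.* Set

$$J=\lfloor2^{-12}\gamma pn\rfloor,\qquad k=\sqrt{n/J},\qquad\ell=\lfloor2^{-13}k\rfloor,\qquad N=4\ell J.$$

Then $J\ge2^{25}$ and $2^{12}\le\gamma pk^2\le2^{13}$. Consequently $k\ge2^{13}$ and $\ell\ge2^{-14}k$.

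Let $P=Q$ be uniform on $Z=A=[N]$. For $j\in[J]$ define

$$\psi_j(z)=\frac{\big(2\ell-|z-(4j-2)\ell|\big)_+}{8\ell},\qquad X_j(S)=n(P_S-P)\psi_j.$$

The tents $\psi_j$ take values in $[0,1/4]$, have disjoint supports, and vanish at multiples of $4\ell$. Apply Lemma 4.1 to $X(S)$ with $y=1/(8\ell\gamma)$, and let $h_S=w\sum_j\sigma_j\psi_j$. The cost is

$$M(S,z,a)=\begin{cases}\frac12+h_S(z)-h_S(a)&\text{if }|z-a|\le1,\\[2pt]1&\text{otherwise.}\end{cases}$$

*Stability.* Replacing one element of $S$ changes $X$ by at most $1/2$ in $\ell_1$ norm. It therefore changes each $w\sigma_j$ by at most $1/y$. Between adjacent points only one tent changes, and it changes by $1/(8\ell)$. Hence $M$ has uniform stability $1/(8\ell y)=\gamma$.

*Reduction to an average.* Since $|h_S|\le1/4$, for all $z,a$ we have

$$0\le M(S,z,a)-\big(\tfrac12+h_S(z)-h_S(a)\big)\le\mathbf 1[|z-a|>1].$$

The mean of the expression in parentheses does not depend on the coupling. So for every batch $T$,

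$$0\le\mathrm{OT}(S,T)-\tfrac12-(P_T-P)h_S\le U(T).$$

Use the left inequality for $T=S$ and the right one for a fresh batch. Lemma 4.2 gives $\mathbb E\,U\le2\ell/k^2+1/(2\ell J)\le2^{-11}/k$. With $Y=\langle\sigma,X\rangle/n$, we obtain

$$-\Delta_S(M)\ge wY-2^{-11}/k.\tag{11}$$

*The average is large.* On each half of the $j$th block of $4\ell$ points, $8\ell\psi_j$ runs through $2\ell$ consecutive integers. It follows that $v=\mathbb EX_j^2$ lies in $[k^2/256,k^2/16]$. The variable $X_j$ is a sum of independent centered terms bounded by $1/4$, so $\mathbb EX_j^4\le3v^2+v/16$. Using $u\tanh u\ge u^2-u^4/3$,

$$\mathbb E[\sigma_jX_j]=\mathbb E[X_j\tanh(X_j/k)]\ge\frac vk-\frac{3v^2+v/16}{3k^3}\ge\frac v{2k}\ge2^{-9}k.$$

Since $n=Jk^2$, we get $\mathbb EY\ge2^{-9}/k$ and $\mathbb EY^2\le J^2v/n^2\le1/(16k^2)$. By Cauchy–Schwarz,

$$\mathbb EY\le2^{-10}/k+\sqrt{\mathbb EY^2\cdot\Pr[Y\ge2^{-10}/k]},$$

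so $\Pr[Y\ge2^{-10}/k]\ge2^{-16}$.

Conditioned on $(S,\sigma)$, the event $w=1$ has probability $e^{-y/k}\ge\exp(-2^{11}/(\gamma k^2))\ge e^{-p/2}$. By (11), with probability at least $2^{-16}e^{-p/2}\ge\delta$,

$$|\Delta_S(M)|\ge2^{-11}/k\ge2^{-18}\sqrt{\gamma p}.$$

Some fixed outcome of the Poisson processes gives at least this probability over $S$. Since $\gamma\ge1/n$, the claim follows. ∎

**Proof of Theorem 1.3(b).** Let $P=Q$ be uniform on $Z=A=[10n]$. Let $X(S)\in\{0,1\}^Z$ be the indicator vector of the set of points in $S$. Put $k=y=4/\gamma$, $t=\tanh(1/k)$ and $D=\lceil300/t^2\rceil$. Apply $D$ independent copies $(w^{(j)},\sigma^{(j)})$ of Lemma 4.1 to $X(S)$, and define

$$\Phi(S,z)=\tfrac12\big(w^{(j)}\sigma^{(j)}_z\big)_{j\in[D]},\qquad M(S,z,a)=\|\Phi(S,z)-\Phi(S,a)\|_\infty.$$

Replacing one element changes $X$ by at most $2$ in $\ell_1$ norm, and each coordinate of $\Phi$ by at most $\gamma/2$. So $M$ is a metric cost with uniform stability $\gamma$.

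Call $z$ *flagged* if $\sum_j\mathbf 1[w^{(j)}=1]\,\sigma^{(j)}_z\ge tD/(2e)$. Given $S$, this sum has variance at most $D$. Its mean is $tD/e$ for $z\in S$ and zero otherwise. By Chebyshev's inequality, a point of $S$ is flagged with probability at least $0.9$, and any other point with probability at most $0.1$.

The cost between a flagged and an unflagged point is $1$, and the points of $S$ have $Q$-mass at most $0.1$. Hence $\mathbb E\,\mathrm{OT}(S,S)\ge0.9-0.2=0.7$.

On the other hand, $\Phi(S,\cdot)$ takes at most $2^D$ values. The cost of a fresh batch is at most the total variation distance between the empirical and true distributions of these values. Its expectation is at most $\frac12\sqrt{2^D/n}$, which is below $0.2$ for $n\ge2^{D+3}$. Fixing the Poisson processes completes the proof. ∎

## 5 Expected Distance for Metric Costs

The proof of Theorem 1.4 starts with a relative error bound for multiplicatively stable functions. We write $f_S=f(S,\cdot)$.

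**Lemma 5.1.** Let $f\colon Z^n\times Z\to(0,\infty)$ be bounded and let $\varepsilon\in(0,5]$. Suppose that $f(S,z)\le e^\varepsilon f(S',z)$ whenever $S,S'$ differ in one element. Then for independent $S,T\sim P^n$,

$$\mathbb E|(P_S-P)f_S|\lesssim(\varepsilon+n^{-1/2})\,\mathbb E\,Pf_S+\mathbb E|(P_T-P)f_S|.$$

*Proof.* Draw $2n$ independent points $z_i^+,z_i^-$ from $P$ and a uniform $x\in\{\pm1\}^n$. Set $s_i=z_i^{x_i}$ and $t_i=z_i^{-x_i}$. Define

$$g_i=f_S(z_i^+)-f_S(z_i^-),\qquad b_i=f_S(z_i^+)+f_S(z_i^-),\qquad B=\|b\|_2+\varepsilon\|b\|_1.$$

By Jensen's inequality, $n\,\mathbb E|(P_S-P)f_S|\le\mathbb E|\sum_ix_ig_i|$.

Condition on the $2n$ points. Flipping one coordinate of $x$ changes $f_S(z)/\sqrt B$ by a factor of at most $e^{3\varepsilon/2}$. Let $q_i$ be the average of $g_i/\sqrt B$ over $x_i$. For a function $u$ of $x$, let $\partial_ju$ be $u$ minus its average over $x_j$. Then, pointwise,

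$$|q_i|\lesssim\frac{b_i}{\sqrt B},\qquad\Big|q_i-\frac{g_i}{\sqrt B}\Big|\lesssim\frac{\varepsilon b_i}{\sqrt B},\qquad|\partial_jq_i|\lesssim\frac{\varepsilon b_i}{\sqrt B}.$$

The operators $\partial_j$ are commuting orthogonal projections, and $\partial_i(x_iq_i)=x_iq_i$. So for $i\ne j$ we have $\mathbb E[x_iq_i\,x_jq_j]=\mathbb E[x_ix_j\,\partial_jq_i\,\partial_iq_j]$. Expanding the square gives

$$\mathbb E\,\frac{(\sum_ix_ig_i)^2}{B}\lesssim\mathbb E\,\frac{\|b\|_2^2+\varepsilon^2\|b\|_1^2}B\le\mathbb EB.$$

By Cauchy–Schwarz, $\mathbb E|\sum_ix_ig_i|\lesssim\mathbb EB$.

It remains to bound $\mathbb EB$, now averaging over the points as well. Swapping $s_i$ with $t_i$ shows that $\mathbb E\|b\|_1\le(1+e^\varepsilon)\,n\,\mathbb E\,Pf_S$. The same swap gives

$$\mathbb E\,\frac{f_S(s_i)^2}{\|b\|_2}\le e^{3\varepsilon}\,\mathbb E\,\frac{f_S(t_i)^2}{\|b\|_2}.$$

Since $b_i^2\le2f_S(s_i)^2+2f_S(t_i)^2$ and $b_i\ge f_S(t_i)$, summing over $i$ yields

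$$\mathbb E\|b\|_2\lesssim\mathbb E\Big(\sum_if_S(t_i)^2\Big)^{1/2}\le\sqrt n\,\mathbb E\,Pf_S+\mathbb E\Big(\sum_i\big(f_S(t_i)-Pf_S\big)^2\Big)^{1/2}.$$

The Marcinkiewicz–Zygmund inequality states that $\mathbb E(\sum_i\xi_i^2)^{1/2}\lesssim\mathbb E|\sum_i\xi_i|$ for independent centered $\xi_i$. Applied given $S$, it bounds the last term by a constant times $n\,\mathbb E|(P_T-P)f_S|$. ∎

**Proof of Theorem 1.4.** The claim is trivial for $\gamma>1$. By increasing $\gamma$ if necessary, we may assume $n^{-1/2}\le\gamma\le1$. Write $d=M(S,\cdot,\cdot)$. By duality, $\mathrm{OT}(S,T)$ is the supremum of $(P_T-P)\phi$ over functions $\phi$ that are $1$-Lipschitz for $d$.

*The family of functions.* Draw an independent sample $u_1,\dots,u_n$ from $P$ and let $r(z)=\min_jd(z,u_j)$. For $\beta\ge0$, let $K_\beta(z,j)\propto e^{-\beta d(z,u_j)}$ be the distribution on $[n]$ given by the exponential mechanism [MT07]. Its excess distance is

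$$m_\beta(z)=\sum_jK_\beta(z,j)\big(d(z,u_j)-r(z)\big)=-\frac{\partial}{\partial\beta}\ln\sum_je^{-\beta(d(z,u_j)-r(z))}.$$

The logarithm is convex in $\beta$ and takes values in $[0,\ln n]$. Hence $m_\beta(z)$ is nonincreasing in $\beta$ and $\int_0^\infty m_\beta(z)\,d\beta\le\ln n$.

Let $\beta_0=0$ and $\beta_l=2^{l-1}$ for $l=1,\dots,R$, where $R$ is chosen so that $1/(2\gamma)<\beta_R\le1/\gamma$. Then $R\lesssim L$. Put $\rho_l=1+\beta_l(m_{\beta_l}+m_{\beta_{l-1}})$. Comparison with the integral, together with $m_0\le1$, gives

$$\sum_{l=1}^R\rho_l(z)\lesssim L,\qquad m_{\beta_R}(z)\le2\gamma L.\tag{12}$$

For each index $\omega=(l,j,j')\in[R]\times[n]^2$ define

$$\hat f_\omega(z)=K_{\beta_l}(z,j)\,K_{\beta_{l-1}}(z,j')\,\big(d(u_j,u_{j'})+1/\beta_l\big),\qquad f_\omega(z)=e^{-\beta_lr(z)}\hat f_\omega(z).$$

These functions depend on $S$ through $d$. By the triangle inequality, $\sum_{j,j'}\hat f_{l,j,j'}\le2r+\rho_l/\beta_l$. With (12) this gives, for every $z$,

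$$\sum_\omega\beta_lf_\omega(z)\lesssim L,\qquad\sum_\omega\big(\hat f_\omega(z)-f_\omega(z)\big)\lesssim L\,r(z).\tag{13}$$

The first bound uses $xe^{-x}\le1$, and the second uses $1-e^{-x}\le\min\{1,x\}$.

*The family represents all Lipschitz functions.* Let $\phi$ be $1$-Lipschitz. By (12), $\phi(z)$ is within $r(z)+2\gamma L$ of

$$\sum_jK_{\beta_R}(z,j)\phi(u_j)=\frac1n\sum_j\phi(u_j)+\sum_{l,j,j'}K_{\beta_l}(z,j)K_{\beta_{l-1}}(z,j')\big(\phi(u_j)-\phi(u_{j'})\big).$$

The last sum is a combination of the $\hat f_\omega(z)$ with coefficients in $[-1,1]$ that do not depend on $z$. By the second bound in (13),

$$\mathrm{OT}(S,S)\lesssim\sum_\omega|(P_S-P)f_\omega|+L\,(\gamma+Pr+P_Sr).\tag{14}$$

Any coupling of $P$ with the sample $u_1,\dots,u_n$ pays at least $r(a)$ at the point $a$, so $\mathbb E\,Pr\le\mathbb E\,\mathrm{OT}(S,T)$. Given that sample, $r$ has uniform stability $\gamma$, so $\mathbb E\,P_Sr\le\mathbb E\,Pr+\gamma$.

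*The family generalizes.* If every distance in the definition of $f_\omega(z)$ changes by at most $t$, then $\ln f_\omega(z)$ changes by at most $5\beta_lt$. We use this in two ways.

First, given $u_1,\dots,u_n$, Lemma 5.1 applies to $f_\omega$ with $\varepsilon=5\beta_l\gamma\le5$. Here $\varepsilon+n^{-1/2}\le6\beta_l\gamma$. Summing over $\omega$ and using (13),

$$\mathbb E\sum_\omega|(P_S-P)f_\omega|\lesssim\gamma L+\mathbb E\sum_\omega|(P_T-P)f_\omega|.\tag{15}$$

Second, by (7) and (13),

$$\sum_\omega|f_\omega(z)-f_\omega(z')|\lesssim d(z,z')\sum_\omega\beta_l\big(f_\omega(z)+f_\omega(z')\big)\lesssim L\,d(z,z').$$

Thus every signed sum of the $f_\omega$ is $O(L)$-Lipschitz, and $\sum_\omega|(P_T-P)f_\omega|\lesssim L\cdot\mathrm{OT}(S,T)$. Substituting into (15) and then (14) proves (5). ∎

## 6 Applications

### 6.1 Allocation with Learned Scores

Consider convex $1$-Lipschitz losses on the Euclidean unit ball. Let $w_S$ minimize the empirical loss plus $\frac\mu2\|w\|^2$. Replacing one example moves $w_S$ by at most $4/(\mu n)$ [BE02, SSSS10]. The usual choice is $\mu=1/\sqrt n$, and Theorem 1.2 gives the following.

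**Corollary 6.1.** Let $u(w,z,a)\in[0,1]$ be $1$-Lipschitz in $w$, and let $M(S,z,a)=u(w_S,z,a)$ with $\mu=1/\sqrt n$. For any options and capacities, with probability at least $1-\delta$,

$$|\Delta_S(M)|\lesssim n^{-1/4}\sqrt{\ln(en/\delta)}.$$

The same bound holds for $n$ steps of projected gradient descent with step size $1/\sqrt n$ when the losses are also $2\sqrt n$-smooth. In that case one example moves the output by $O(1/\sqrt n)$ [HRS16].

Theorem 1.2 also applies to an $\varepsilon$-differentially private prediction algorithm $K$ [DF18]. For any $u$ with range $[0,1]$, the expected cost $\mathbb E_K\,u(K(S,x),y,a)$ has uniform stability $e^\varepsilon-1$.

### 6.2 Learned Representations

Let $\Phi(S,z)$ take values in a metric space $(\mathcal X,d)$ of diameter at most one. The value may include the label of $z$. Suppose that replacing one example moves each $\Phi(S,z)$ by at most $\gamma$. Then $d(\Phi(S,z),\Phi(S,a))$ is a metric cost with uniform stability $2\gamma$.

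For this cost, $\mathrm{OT}(S,S)$ is the largest estimation error of a $1$-Lipschitz function of the representation. It therefore controls any such function fitted on $S$, even by an unstable procedure.

**Corollary 6.2.** Let $\mathcal E(S)=\sup_\phi|(P_S-P)\,\phi(\Phi(S,\cdot))|$, where $\phi$ ranges over $1$-Lipschitz functions on $\mathcal X$. Let $\eta(S)$ be the expectation of the same supremum with $P_S$ replaced by the empirical distribution of a fresh sample. Then with probability at least $1-\delta$,

$$|\mathcal E(S)-\eta(S)|\lesssim\sqrt{(\gamma+1/n)\ln(en/\delta)}.$$

In addition, $\mathbb E\,\mathcal E(S)\lesssim\ln(en)\big(\gamma+n^{-1/2}+\mathbb E\,\eta(S)\big)$.

Every bound on the Wasserstein convergence of independent samples now transfers to the training set. For example, suppose that for every $S$ and $r\in(0,1]$ the image of $\Phi(S,\cdot)$ can be covered by $(R/r)^D$ balls of radius $r$, where $D>2$. Then $\eta(S)\le C_{D,R}\,n^{-1/D}$ [Dud69, WB19]. For $\gamma=O(1/\sqrt n)$ and $D\ge5$, Corollary 6.2 gives $\mathcal E(S)\le(C_{D,R}+o(1))\,n^{-1/D}$ with probability at least $1-1/n$. Reusing the training set leaves both the rate and its constant unchanged.
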